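# A Sharp Worst-Case Threshold for the Exponent of Directional Sparse Filtering in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**—Directional sparse filtering (DSF) estimates an $M\times N$ mixing matrix by minimizing a power mean, with exponent $r<0$, of squared cosine distances. We study the global minimizers of its population cost as $M\to\infty$ with $N/M$ fixed. The sources are i.i.d. circular generalized Gaussian with shape $p<2$ and scale $\sigma$, and the mixing matrix is semi-unitary with separated columns of equal norm. Let $\lambda_c=\sigma^{-2}N(\ln N)^{1-2/p}$ and fix $\eta>0$. For $p\le1$ and $|r|\le(1-\eta)\lambda_c$, we construct matrices on which all but an arbitrarily small fraction of the estimated columns are nearly orthogonal to every true column. These matrices have arbitrarily small coherence and a large constant ratio $N/M$. For $1<p<2$, such matrices exist for every exponent, including the K-hyperlines limit $r=-\infty$. Conversely, all but $o(N)$ columns of every matrix in the model are recovered if $p<1$ and $|r|\ge(1+\eta)\lambda_c$, or if $p=1$ and $|r|/\lambda_c\to\infty$.

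**Index Terms**—Blind source separation, directional clustering, power mean, tight frames, extreme values, and lower bounds.

## I. INTRODUCTION

Under-determined blind source separation requires a mixing matrix to be estimated from fewer mixtures than sources. Directional methods do so by fitting lines to the observed vectors. The K-hyperlines (KHL) algorithm [2] charges each vector its distance to the nearest line. Directional sparse filtering (DSF), proposed by Nguyen, Reju, and Khong [1], charges a power mean of the distances to all lines. Its exponent $r$ is negative, and KHL is the limit $r=-\infty$. Power means are used similarly in Euclidean clustering [3].

Although DSF is designed for under-determined mixtures, the stability analysis in [1] covers square matrices only. There, a numerically verified condition indicates that generalized Gaussian sources need not be sparse (shape $p\le1$), and that super-Gaussianity ($p<2$) suffices. The choice of $r$ is left to cross-validation, which gave $r=-0.25$ for two sensors and $r=-16$ for sixteen. This raises two questions. Must $|r|$ grow with the dimension? Can any exponent carry the super-Gaussian guarantee over to the under-determined case?

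Existing analyses of related costs do not answer them. The study of K-means in [4] concerns square matrices. Schnass [5] proves local identification of tight frames by the K-SVD criterion, which includes unnormalized KHL, under decay conditions on the coefficients. Qu *et al.* [6] show that fourth-moment maximization approximately finds the columns of incoherent tight frames of small redundancy from Bernoulli–Gaussian sources.

We answer both questions for global minimizers of the population cost, in high dimension and at fixed redundancy. Our contributions are: a) explicit incoherent matrices of large constant redundancy on which DSF fails almost completely, for $|r|$ below a nearly linear threshold if $p\le1$, and for every $r$ if $1<p<2$; b) a recovery theorem for all equal-norm tight frames with separated columns. The second result matches the threshold, including its constant, when $p<1$, and up to an arbitrarily slowly growing factor when $p=1$.

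The proofs view the DSF cost as a free energy. For independent energies with stretched exponential tails, Bouchaud and Mézard [7] found a first-order transition in Derrida's random energy model, and our threshold sits at that transition. Here the energies are dependent and are chosen by the optimizer, and the task is to locate the optimizer on each side.

Section II gives the model and two estimates. Section III establishes the lower bound, Section IV shows that it is attained, and Section V concludes. The longer proofs are in the appendices.

## II. PRELIMINARIES

### A. Notations and mixing model

We observe $\mathbf x=\mathbf A\mathbf s$ with $\mathbf A\in\mathbb C^{M\times N}$. As in [1], the sources are i.i.d. with density proportional to $\exp(-|s/\sigma|^p)$ on $\mathbb C$. We fix $0<p<2$, and $\sigma^2=\Gamma(2/p)/\Gamma(4/p)$ gives unit variance. The variable $|s/\sigma|^p$ is gamma distributed with shape $2/p$, and the kurtosis $\kappa=E|s|^4-2$ is positive.

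Let $\bar{\mathbf a}_j=\mathbf a_j/\|\mathbf a_j\|_2$. The class $\mathcal A(\rho,\mu)$ of redundancy $\rho$ and coherence at most $\mu$ is defined by
$$N=\rho M,\quad \mathbf A\mathbf A^H=\mathbf I,\quad \|\mathbf a_j\|_2^2=1/\rho,\quad |\bar{\mathbf a}_i^H\bar{\mathbf a}_j|\le\mu\ \ (i\ne j).$$
Unless stated otherwise, limits are taken as $M\to\infty$ with $p,\rho,\mu$ fixed. Positive constants $c,C$ do not depend on $M$, $r$, or the estimate. We write
$$L=\ln N,\quad \lambda=-r,\quad \beta=\lambda/M,\quad \tau(b)=\sigma^2b^2L^{2/p},\quad \lambda_c=\sigma^{-2}NL^{1-2/p}.$$
Thus $\lambda_c/M=L/\tau(\rho^{-1/2})$. Finally, $q=p/(p-1)$ if $p>1$, and $q=\infty$ if $p\le1$.

### B. The DSF cost

For a list $W=(\mathbf w_1,\dots,\mathbf w_N)$ of unit vectors, put $z_n=\mathbf w_n^H\mathbf x$ and $u_n=|z_n|^2/\|\mathbf x\|_2^2$. The cost of [1] is
$$J(W)=E\{g\},\qquad g=\Big[\frac1N\sum_n(1-u_n)^r\Big]^{1/r},$$
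with $g=\min_n(1-u_n)$ for $r=-\infty$. The cost of a matrix is that of its normalized columns.

A *DSF solution* is a semi-unitary $M\times N$ matrix without zero columns whose cost is within $N^{-3}$ of the infimum over such matrices. Every global minimizer is a DSF solution.

### C. Tails of the projections

**Lemma 1.** *For $b>0$ and $0<\eta<1$ there is a $C$ such that, whenever $\|\mathbf c\|_2\le1$ and $\|\mathbf c\|_q\le b$,*
$$P(|\mathbf c^H\mathbf s|>y)\le C\exp\{-(1-\eta)(y/\sigma b)^p\},\qquad y\ge0.$$

*Proof:* By circularity we may take $\mathbf c$ real. Applying [8, Theorem 3.1] to the real and imaginary parts gives, for all $\mathbf c$ and $t\ge0$,
$$P\big(|\mathbf c^H\mathbf s|>C_p(\sqrt t\,\|\mathbf c\|_2+t^{1/p}\|\mathbf c\|_q)\big)\le4e^{-t}.$$
Let $I=\{j:|c_j|>\delta\}$. The coefficients outside $I$ have $q$-norm at most $\delta^{1-2/q}$. Take $t=(y/\sigma b)^p$ and any $\eta'>0$. For small $\delta$ and large $y$, the sum outside $I$ has modulus at most $\eta'y$, except with probability $4e^{-t}$. The sum over $I$ has modulus at most $b\|\mathbf s_I\|_p$, and $\|\mathbf s_I/\sigma\|_p^p$ is gamma distributed with shape at most $2/(p\delta^2)$. The claim follows for small $\eta'$. ∎

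Let $Z$ be the maximum of $|\mathbf w^H\mathbf x|^2$ over at most $N$ unit vectors with $\|\mathbf A^H\mathbf w\|_q\le b$. A union bound and integration give, for fixed $y>1$,
$$E\{(1+Z)\,1_{Z>y\tau(b)}\}\le N^{1-y^{p/2}+o(1)}.\tag{1}$$
In particular, $EZ\le(1+o(1))\tau(b)$.

### D. The cost as a free energy

For a list $W$ of any length, define
$$H(W)=\frac1\beta\ln\sum_{\mathbf w\in W}\exp(\beta|\mathbf w^H\mathbf x|^2),$$
read as a maximum when $\beta=\infty$. Unions of lists retain repetitions.

**Lemma 2.** *Uniformly over $r\in[-\infty,0)$ and lists $W$ of $N$ unit vectors,*
$$M(1-J(W))=EH(W)-L/\beta+O(N^{-1/4}).$$

*Proof:* The matrix $\mathbf A^H\mathbf A$ is a projection of rank $M$. The moment inequality for quadratic forms [9, Lemma B.26] therefore gives $E\big|\|\mathbf x\|_2^2-M\big|^k\le C_kM^{k/2}$ for every $k\ge2$. Together with (1), this shows that for a large $C_0$ the event
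$$\mathcal E=\Big\{\big|\|\mathbf x\|_2^2-M\big|\le M^{2/3},\ \max_n|z_n|^2\le C_0L^{2/p}\Big\}$$
has probability $1-O(N^{-10})$. On $\mathcal E$,
$$-M\ln(1-u_n)=|z_n|^2+O(N^{-1/4}).\tag{2}$$
The map $\mathbf t\mapsto\beta^{-1}\ln(N^{-1}\sum_ne^{\beta t_n})$ is 1-Lipschitz in the maximum norm, and its value lies between $\min_nt_n$ and $\max_nt_n$. It sends the left sides of (2) to $-M\ln g$. Hence $M(1-g)=H-L/\beta+O(N^{-1/4})$ on $\mathcal E$.

The complement is negligible by Cauchy–Schwarz, since $0\le g\le1$ and $0\le H-L/\beta\le\sum_n|z_n|^2$. ∎

## III. LOWER BOUND FOR UNDER-DETERMINED MIXING MATRICES

### A. Statement of the bound

Fix $0<\varepsilon<1$. Call a unit vector $\mathbf w$ *aligned* if $|\mathbf w^H\bar{\mathbf a}_j|^2>\varepsilon$ for some $j$. We say that DSF *$\varepsilon$-fails* on $\mathbf A$ if every DSF solution has fewer than $\varepsilon N$ aligned column directions.

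**Theorem 1.** *Fix $0<p<2$ and $\varepsilon,\eta\in(0,1)$. There are integers $\rho$ and $d$, depending only on $p$ and $\varepsilon$, such that the following holds for all sufficiently large multiples $M$ of $d$.*

*a) If $p\le1$, there is a matrix in $\mathcal A(\rho,\varepsilon)$ on which DSF $\varepsilon$-fails whenever $0<|r|\le(1-\eta)\lambda_c$.*

*b) If $p>1$, there are two matrices in $\mathcal A(\rho,\varepsilon)$ such that, for every $r\in[-\infty,0)$, DSF $\varepsilon$-fails on at least one of them.*

The theorem concerns the population cost with exact whitening. The failure is therefore due neither to a lack of data nor to local minima.

### B. Construction of the mixing matrices

We use lines over a finite field, in the spirit of the incidence constructions in [10], [11]. Let $k\ge2$ and let $Q>k$ be prime. Index the coordinates of $\mathbb C^{kQ}$ by $\{0,\dots,k-1\}\times\mathbb Z_Q$. Each pair $(a,b)\in\mathbb Z_Q^2$ defines a line $\{(l,a+bl):0\le l<k\}$. Every point lies on $Q$ lines, and two lines share at most one point.

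On the $k$ coordinates of each line, place the $k$ vectors of the orthonormal Fourier basis. Let $\mathbf F$ have as columns all $kQ^2$ resulting unit vectors $\mathbf f$, divided by $\sqrt Q$. Then $\mathbf F\mathbf F^H=\mathbf I$ and
$$\mathbf A=\mathbf I_m\otimes\mathbf F\in\mathcal A(Q,1/k).\tag{3}$$

For $\nu>2$, let $B_\nu=\max_{\|\mathbf w\|_2=1}\|\mathbf F^H\mathbf w\|_\nu$. The same maximum is obtained with $\mathbf A$ in place of $\mathbf F$, and $B_\infty=Q^{-1/2}$. For a coordinate vector $\mathbf e$, the vector $\mathbf F^H\mathbf e$ has $kQ$ nonzero entries of equal modulus, so
$$\|\mathbf F^H\mathbf e\|_\nu=R_\nu:=(kQ)^{1/\nu-1/2}.$$
The coordinate vectors nearly attain $B_\nu$, whereas the true columns do not.

**Lemma 3.** *Fix $k$ and $2<\nu<\infty$. As $Q\to\infty$, we have $B_\nu/R_\nu\to1$. If also $k^{1/\nu-1/2}<\varepsilon/4$, then for large $Q$ every aligned vector satisfies*
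$$\|\mathbf A^H\mathbf w\|_\nu\le\theta R_\nu,\qquad\theta=1-\varepsilon/4.\tag{4}$$

*Proof:* Put $\delta=Q^{-1/5}$. Split a unit vector as $\mathbf w'+\mathbf w''$, where $\mathbf w'$ contains the entries of modulus above $\delta$. Since $\|\mathbf F^H\mathbf w''\|_\infty\le\delta\sqrt{k/Q}$ and $\|\mathbf F^H\mathbf w''\|_2\le1$,
$$\|\mathbf F^H\mathbf w''\|_\nu\le(\delta k)^{1-2/\nu}R_\nu=o(R_\nu).$$
At most $\delta^{-4}$ lines meet the support of $\mathbf w'$ more than once, and each contributes at most $Q^{-\nu/2}$ to $\|\mathbf F^H\mathbf w'\|_\nu^\nu$. Their total is $o(R_\nu^\nu)$. The other lines contribute at most $R_\nu^\nu\|\mathbf w'\|_\nu^\nu\le R_\nu^\nu$. This proves the first claim.

Each line meets $k(Q-1)$ others. Therefore
$$\|\mathbf F^H\mathbf f\|_\nu^\nu=Q^{-\nu/2}\big(1+k^{2-\nu}(Q-1)\big),$$
and $\|\mathbf F^H\mathbf f\|_\nu/R_\nu\to k^{1/\nu-1/2}$. Decomposing an aligned vector along the relevant column and its orthogonal complement gives
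$$\|\mathbf A^H\mathbf w\|_\nu\le\|\mathbf F^H\mathbf f\|_\nu+\sqrt{1-\varepsilon}\,B_\nu.$$
Since $\sqrt{1-\varepsilon}\le1-\varepsilon/2$, (4) follows. ∎

### C. The cost below the threshold

The next lemma shows that, for small exponents, fourth moments decide the comparison with the coordinate vectors.

**Lemma 4.** *Fix $\mathbf F$ and $0<\eta<1$, let $\mathbf A$ be given by (3), and put $\xi=(1+\lambda)/M$. Uniformly over $0<\beta\le(1-\eta)L/\tau(B_q)$ and lists $W$ of $N$ unit vectors,*
$$M(1-J(W))\le1+\frac\xi2\Big(1+\frac\kappa N\sum_n\|\mathbf A^H\mathbf w_n\|_4^4\Big)+o(\xi).\tag{5}$$
*Equality holds, up to $o(\xi)$, for the semi-unitary matrix $\hat{\mathbf A}_0=Q^{-1/2}[\mathbf I_M,\dots,\mathbf I_M]$.*

*Proof:* See Appendix A. ∎

### D. Proof of Theorem 1

*Choice of constants.* Take $k_2$ with $k_2^{-1/4}<\varepsilon/4$. If $p>1$, also set
$$\gamma=\min\Big\{\frac15,\frac{\theta^{-p/2}-1}3\Big\},\quad h=\frac{\gamma^{1/p}}2,\quad K=\max\Big\{\frac2{\sqrt\theta-\theta},\frac2{h^2}\Big\}.$$
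In that case take $k_1$ with $k_1^{1/q-1/2}<\varepsilon/4$, and enlarge $k_2$ so that $(k_2/k_1)^{1-2/q}>2K$.

Let $\mathbf A_i$ be the matrix (3) built from $k_i$ and a common prime $Q$, and let $\tau_i$ be its value of $\tau(B_q)$. By Lemma 3, we can fix $Q\ge3/\varepsilon$ so that:

- for $\mathbf A_2$, (4) holds with $\nu=4$, and $\varepsilon\theta^4R_4^4+(1-\varepsilon)B_4^4<R_4^4$;
- if $p>1$, then (4) holds for $\mathbf A_1$ with $\nu=q$, and $\tau_1\ge2K\tau_2$.

Put $\rho=Q$. Put $d=k_2Q$ if $p\le1$, and $d=k_1k_2Q$ otherwise.

*Small exponents.* Let $\mathbf A=\mathbf A_2$ and $\beta\le(1-\eta)L/\tau_2$. If $W$ has at least $\varepsilon N$ aligned vectors, Lemma 4 gives
$$J(W)-J(\hat{\mathbf A}_0)\ge c\,\xi/M\ge c/M^2>N^{-3}.$$
Thus DSF $\varepsilon$-fails. For $p\le1$ we have $L/\tau_2=\lambda_c/M$, which proves a).

For $p>1$, this argument with $\eta=1/2$ covers $\beta\le L/(2\tau_2)$. Every remaining exponent satisfies $\beta\ge KL/\tau_1$.

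*Large exponents.* Let $p>1$, $\mathbf A=\mathbf A_1$, $\tau=\tau_1$, and $\beta\ge KL/\tau$. Suppose that $W$ has at least $\varepsilon N$ aligned vectors. We replace them and lower the cost.

Choose a unit vector $\mathbf v$ with $\|\mathbf F^H\mathbf v\|_q=B_q$, and let $\mathbf v_i$ be its copy in block $i$. The variables $\mathbf v_i^H\mathbf x$, $1\le i\le m$, are independent. For fixed $y>0$,
$$P(|\mathbf v_i^H\mathbf x|>y\sqrt\tau)\ge N^{-y^p-o(1)}.\tag{6}$$
To see this, take $\mathbf s_*$ with $\|\mathbf s_*\|_p=1$ and $\mathbf v^H\mathbf F\mathbf s_*=B_q$. Then integrate the density of the sources of one block over the Euclidean unit ball centered at $(y\sqrt\tau+1)\mathbf s_*/B_q$.

Form $W_0$ from $W$ by deleting the aligned vectors and adding the $M$ coordinate vectors and $\mathbf v_1,\dots,\mathbf v_m$. Let $Z$ be the maximum of $|\mathbf w^H\mathbf x|^2$ over the deleted vectors. By (4), we may apply (1) to $Z$ with $b=\theta B_q$ and $y=1/\theta$. Together with (6), this shows that
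$$Z\le\theta\tau\quad\text{and}\quad\max_i|\mathbf v_i^H\mathbf x|^2\ge\sqrt\theta\,\tau$$
outside an event of probability at most $N^{-3\gamma+o(1)}$.

When both inequalities hold, the deleted terms of the exponential sum total at most $Ne^{-\beta(\sqrt\theta-\theta)\tau}\le1/N$ times the sum over $W_0$. Then $H(W)-H(W_0)\le1/(\beta N)$. In all cases, $H(W)-H(W_0)\le Z+\ln(2N)/\beta$. Using (1) again, we obtain
$$EH(W)\le EH(W_0)+O(N^{-2\gamma}).\tag{7}$$

We next use the vacant positions. Let $m'=\lceil N^\gamma\rceil$. For $j>m-m'$ and each fourth root of unity $\zeta$, define the list
$$V_{j,\zeta}=\Big(\frac{\mathbf v_i+\zeta h\mathbf v_j}{\sqrt{1+h^2}}\Big)_{i\le m-m'}.$$
Let $V$ be the union of these $4m'$ lists. By (6), with probability tending to one there are $i\le m-m'<j$ with
$$|\mathbf v_i^H\mathbf x|\ge(1-o(1))\sqrt\tau,\qquad|\mathbf v_j^H\mathbf x|\ge(2h-o(1))\sqrt\tau.$$
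A suitable $\zeta$ brings the two phases within $\pi/4$ of each other. The resulting projection has modulus at least $(1+\sqrt2h^2-o(1))\sqrt{\tau/(1+h^2)}$. Hence
$$EH(W_0\cup V)\ge(1+h^2-o(1))\tau.$$
On the other hand, $W_0$ has at most $N$ entries, so (1) gives
$$EH(W_0)\le(1+o(1))\tau+L/\beta\le(1+h^2/2+o(1))\tau.$$
The gain from adding $V$ to $W_0$ is at most the sum of the gains from adding its parts separately. This follows from $\ln(1+\sum_lt_l)\le\sum_l\ln(1+t_l)$ for $t_l\ge0$, and it persists at $\beta=\infty$. Some part therefore satisfies
$$EH(W_0\cup V_{j,\zeta})-EH(W_0)\ge\frac{h^2\tau}{12m'}\ge N^{-\gamma}.\tag{8}$$

The list $W_0\cup V_{j,\zeta}$ has at most $N-\varepsilon N+3M\le N$ entries. Pad it to a list $W_1$ of length $N$, which cannot decrease $H$. Since $\gamma<1/4$, Lemma 2, (7), and (8) give
$$J(W)-J(W_1)\ge N^{-\gamma}/(2M)>N^{-3}.$$

It remains to meet the semi-unitary constraint. After reordering, $W_1$ forms a matrix $[\mathbf I_M,\mathbf W']$. Put $\mathbf B_t=[\mathbf I_M,t\mathbf W']$. The matrix $(\mathbf B_t\mathbf B_t^H)^{-1/2}\mathbf B_t$ is semi-unitary, and its column directions tend to $W_1$ as $t\downarrow0$. By continuity, the constrained infimum is at most $J(W_1)$. Thus $W$ does not come from a DSF solution, which proves b). ∎

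## IV. RECOVERY ABOVE THE THRESHOLD

The next theorem shows that the constant in Theorem 1a) is optimal for $p<1$, and that Theorem 1b) extends to no $p\le1$. It allows any fixed redundancy and any fixed coherence below one.

**Theorem 2.** *Fix $\rho\ge1$, $0<\mu<1$, and $\eta>0$. Let $r\in[-\infty,0)$ depend on $M$, and assume that either*

*a) $p<1$ and $|r|\ge(1+\eta)\lambda_c$, or*

*b) $p=1$ and $|r|/\lambda_c\to\infty$.*

*Consider any sequence of matrices in $\mathcal A(\rho,\mu)$ with $M\to\infty$, and any corresponding DSF solutions. For every fixed $\delta>0$, all but $o(N)$ true columns lie within Hermitian angle $\delta$ of an estimated column.*

*Proof:* See Appendix B. ∎

For $2\delta<\arccos\mu$, an estimated column is within angle $\delta$ of at most one true column. The conclusion is thus a one-to-one matching of all but $o(N)$ columns.

Theorem 2 applies in particular to the matrix of Theorem 1a). For $p<1$, moving $|r|$ from $(1-\eta)\lambda_c$ to $(1+\eta)\lambda_c$ changes the outcome on that matrix from $\varepsilon$-failure to recovery.

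Taking $r=-\infty$ in Theorem 2 and comparing with Theorem 1b) gives the following.

**Corollary 1.** *Let $0<p<2$. A rule $r=r(M,N,p)$ for which the conclusion of Theorem 2 holds for all $\rho$ and all $\mu<1$ exists if and only if $p\le1$.*

The boundary at $p=1$ has a geometric explanation. Large projections onto $\mathbf w$ are governed by $\|\mathbf A^H\mathbf w\|_q$. For $p\le1$ we have $q=\infty$, and the maximizing directions are exactly the columns. For $p>1$ the index $q$ is finite, and Lemma 3 shows that the maximizers can be far from all columns.

## V. CONCLUSIONS

For high-dimensional equal-norm tight frames with separated columns, DSF admits a worst-case recovery guarantee exactly when the sources are sparse in the sense $p\le1$. For $p<1$, the required magnitude of the exponent is asymptotic to $\sigma^{-2}N(\ln N)^{1-2/p}$. This growth agrees in direction with the values selected in [1], although those dimensions are too small to test an asymptotic formula.

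The results concern global minimizers of the population cost, and they give no sample-size or convergence guarantee for an algorithm. The lower bound uses a large constant redundancy and does not assert failure on typical matrices. For $p=1$, we have not settled the case in which $|r|$ is a fixed multiple of $\lambda_c$ greater than one.

## APPENDIX A
## PROOF OF LEMMA 4

Since $p<2$, we have $\xi\to0$ throughout the stated range.

*Moments of $u_n$.* Let $\boldsymbol\Sigma=E\{\mathbf x\mathbf x^H/\|\mathbf x\|_2^2\}$. The blocks of $\mathbf x$ are i.i.d. and circular, so $\boldsymbol\Sigma$ is block diagonal with equal blocks.

Let $\mathbf x_1$ be the first block of $\mathbf x$ and $S=\|\mathbf x\|_2^2-\|\mathbf x_1\|_2^2$. The variable $S$ is independent of $\mathbf x_1$, and $P(S<M/2)=O(N^{-10})$. For $S\ge M/2$,
$$\|\mathbf x\|_2^{-2}=S^{-1}-S^{-2}\|\mathbf x_1\|_2^2+O(M^{-3}\|\mathbf x_1\|_2^4).$$
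Because the columns of $\mathbf F$ have equal norms,
$$E\{\mathbf x_1\mathbf x_1^H\}=\mathbf I,\qquad E\{\|\mathbf x_1\|_2^2\,\mathbf x_1\mathbf x_1^H\}=(kQ+1+\kappa/Q)\mathbf I.$$
Hence $\boldsymbol\Sigma$ is within $O(M^{-3})$ of a scalar matrix in operator norm. Its trace is one, so
$$E\{Mu_n\}=1+O(M^{-2})=1+o(\xi).\tag{9}$$
On $\mathcal E$ we have $Mu_n=|z_n|^2(1+O(M^{-1/3}))$. It follows that
$$E(Mu_n)^2=2+\kappa\|\mathbf A^H\mathbf w_n\|_4^4+o(1),\qquad E(Mu_n)^4=O(1).\tag{10}$$

*Expansion of the power mean.* Let $\phi(u)=((1-u)^{-\lambda}-1)/\lambda$. Its inverse $\psi(y)=1-(1+\lambda y)^{-1/\lambda}$ is increasing and concave, and
$$1-g=\psi\Big(\frac1N\sum_n\phi(u_n)\Big).$$
Taylor's theorem gives, for $0\le u<1$ and $y\ge0$,
$$0\le M\phi(u)-Mu-\tfrac\xi2(Mu)^2\le\tfrac{\xi^2}3(Mu)^3(1-u)^{-\lambda-3},\tag{11}$$
$$0\le M\psi(y)-My+\tfrac\xi2(My)^2\le\tfrac{\xi^2}3(My)^3.\tag{12}$$

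*Truncation.* We claim that some event $\mathcal G\subset\mathcal E$ satisfies
$$E\{M(1-g)1_{\mathcal G^c}\}=o(\xi),\qquad E\{|z_n|^6e^{\beta|z_n|^2}1_{\mathcal G}\}=O(1).\tag{13}$$
If $\beta\le L^{-2/p}$, take $\mathcal G=\mathcal E$, on which $\beta|z_n|^2\le C_0$.

Otherwise, let $\tau=\tau(B_q)$ and $\mathcal G=\mathcal E\cap\{\max_n|z_n|^2\le(1+\eta)\tau\}$. By (1), $P(\mathcal G^c)\le N^{-c}$. On $\mathcal E$ we have $M(1-g)\le M\max_nu_n=O(L^{2/p})$. Since $\xi>L^{-2/p}$, the first claim follows. For $0\le t\le(1+\eta)\tau$,
$$\beta t\le(1-\eta^2)L\,(t/\tau)^{p/2}=(1-\eta^2)\big(\sqrt t/\sigma B_q\big)^p.$$
Lemma 1, with $\eta^2/2$ in place of $\eta$, now gives the second claim.

*Upper bound.* By (2), $(1-u_n)^{-\lambda-3}\le Ce^{\beta|z_n|^2}$ on $\mathcal E$. Put
$$\bar y=E\Big\{1_{\mathcal G}\frac1N\sum_n\phi(u_n)\Big\},\qquad D=\frac1N\sum_n(Mu_n)^2.$$
Equations (9), (11), and (13) give $M\bar y\le1+\frac\xi2ED+o(\xi)$. Jensen's inequality and (13) give $M(1-J)\le M\psi(\bar y)+o(\xi)$. By monotonicity of $\psi$ and (12),
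$$M(1-J)\le1+\tfrac\xi2(ED-1)+o(\xi).$$
In view of (10), this is (5).

*Equality.* For $\hat{\mathbf A}_0$ we have $N^{-1}\sum_nMu_n=1$ identically. The left inequalities in (11) and (12) give
$$M(1-g)\ge1+\tfrac\xi2D-\tfrac\xi2\big(1+\tfrac\xi2D\big)^2.$$
Taking expectations and using $ED^2=O(1)$ completes the proof. ∎

## APPENDIX B
## PROOF OF THEOREM 2

Suppose that, along a subsequence, at least $\varepsilon N$ true columns have no estimated column within angle $\delta$. Call these columns *missed*. Decreasing $\delta$ preserves this assumption, so let $2\delta<\arccos\mu$.

An estimated direction $\mathbf w_n$ is *near* if it is within $\delta$ of a true column. That column is unique, and we denote its index by $j(n)$. The other directions are *far*. Every coefficient of $z_n=\sum_j(\mathbf w_n^H\mathbf a_j)s_j$ has modulus at most $\rho^{-1/2}\cos\delta$, except that of $s_{j(n)}$ when $\mathbf w_n$ is near.

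### A. Reduction to extreme values

Let $X_j=s_j/\sqrt\rho$, $\omega=\sqrt\rho/\sigma$, and $T(t)=P(|X_1|^2>t)$. Define $t_N$ by $T(t_N)=1/N$, and put $\tau=\tau(\rho^{-1/2})$ and $\ell=2\tau/(pL)$.

The density of $|X_1|^2$ is proportional to $\exp(-(\omega^2t)^{p/2})$. Therefore $t_N\sim\tau$, the hazard rate at $t_N$ is asymptotic to $1/\ell$, and, locally uniformly in $y$,
$$NT(t_N+y\ell)\to e^{-y},\qquad\frac N\ell\int_{t_N+y\ell}^\infty T(t)\,dt\to e^{-y}.\tag{14}$$
This density is log-convex, and hence so is $T$ on $[0,\infty)$. Since $T(0)=1$, the ratio $|\ln T(t)|/t$ is non-increasing, and
$$T(t-v)\le T(t)\,e^{v|\ln T(t)|/t},\qquad t>0,\ v\ge0.\tag{15}$$
Log-convexity also gives $NT(t_N-v)\ge e^{v/(2\ell)}$ for $0\le v\le t_N$ and large $N$. Since $P(\max_j|X_j|^2\le t)\le e^{-NT(t)}$, we obtain
$$E\big(t_N-\max_j|X_j|^2\big)_+^2=O(\ell^2).\tag{16}$$
Finally, a gamma law with shape at least one has hazard rate at most one. Thus
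$$P(|X_1|>y-v)\le T(y^2)\exp\{\omega^p(y^p-(y-v)_+^p)\},\qquad y,v\ge0.\tag{17}$$

Let $G_1,\dots,G_N$ be i.i.d. standard Gumbel variables, independent of the sources, and put
$$Y=\max_n(|z_n|^2+G_n/\beta).$$
Given the sources, $Y$ has the law of $H(W)+G_1/\beta$. This is the Gumbel-max identity (see [12]).

Write $z_j^\circ=\bar{\mathbf a}_j^H\mathbf x=X_j+R_j$ for the true projections, where $R_j$ is independent of $X_j$. Define
$$Y^\circ=\begin{cases}\max_j(|X_j|^2+G_j/\beta),&p<1,\\ \max_j|z_j^\circ|^2,&p=1.\end{cases}$$
The true matrix is feasible, so Lemma 2 gives
$$EY\ge E\max_j(|z_j^\circ|^2+G_j/\beta)-o(1)\ge EY^\circ-o(1).$$
The last step is Jensen's inequality. For $p<1$ we average over the source phases, under which the mean of $|z_j^\circ|^2$ is at least $|X_j|^2$. For $p=1$ we average over the $G_j$, which have positive mean.

We also have $E(t_N-Y^\circ)_+^2=O(\ell^2)$. Indeed, let $j^*$ maximize $|X_j|$. Then $(t_N-Y^\circ)_+$ exceeds $(t_N-|X_{j^*}|^2)_+$ by at most $|G_{j^*}|/\beta$ if $p<1$, and by at most $2\sqrt{t_N}|R_{j^*}|$ if $p=1$. In the first case $1/\beta\le\ell$. In the second, $\sqrt{t_N}=O(\ell)$. Moreover $E|R_{j^*}|^2\le1$, because given $j^*$ the other sources are uncorrelated and have variance at most one. Now apply (16).

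It follows that $\int_{-\infty}^{t_N-K\ell}P(Y^\circ\le t)\,dt\le C\ell/K$. Hence, for every fixed $K>0$,
$$\frac1\ell\int_{t_N-K\ell}^\infty\big[P(Y>t)-P(Y^\circ>t)\big]dt\ge-\frac CK-o(1),\tag{18}$$
with $C$ independent of $K$. We contradict (18) in each case. Below, $t\ge t_N-K\ell$ unless stated otherwise.

### B. The case $p<1$

We first prove a uniform version of the single-big-jump principle [13]. As $t\to\infty$, uniformly in $N$ and $n$,
$$\begin{aligned}P(|z_n|^2>t)&=o(T(t))&&\text{for far }\mathbf w_n,\\ P(|z_n|^2>t\ge|X_{j(n)}|^2)&=o(T(t))&&\text{for near }\mathbf w_n.\end{aligned}\tag{19}$$
The first line follows from Lemma 1.

For the second, $|z_n|\le|X_{j(n)}|+|R|$, where $R$ collects the other sources. With $t=y^2$, (17) bounds the probability by
$$T(t)\,E\big\{\exp[\omega^p(y^p-(y-|R|)_+^p)]-1\big\}.$$
The exponent is at most $|\omega R|^p$. Since $p<1$, it tends to zero uniformly for bounded $|R|$. By Lemma 1 and $\cos\delta<1$, the variables $e^{|\omega R|^p}$ are uniformly integrable. This proves (19).

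Since $\beta\ge(1+\eta)L/\tau$, (15) gives, for large $N$ and all real $v$,
$$T(t-v/\beta)\le T(t)\,e^{v_+/(1+\eta/2)}.\tag{20}$$
The last factor is integrable under the Gumbel law. Applying (19) at $t-G_n/\beta$ and using dominated convergence, we obtain, uniformly in $t$,
$$P(Y>t)\le P(\tilde Y>t)+o(NT(t)),\qquad\tilde Y=\max_{n\text{ near}}\big(|X_{j(n)}|^2+G_n/\beta\big).\tag{21}$$

Pass to a subsequence on which $1/(\beta\ell)\to\alpha\in[0,p/2]$. The maximum of $k$ Gumbel variables has the law of $G_1+\ln k$. Accordingly, put
$$U_k(t)=P\big(|X_1|^2+(G_1+\ln k)/\beta>t\big),\qquad U_0=0.$$
By (14), (20), and $Ee^{\alpha G_1}=\Gamma(1-\alpha)$, we have $U_1\le CT$ and, for $k=1,2$,
$$NU_k(t_N+y\ell)\to k^\alpha\Lambda(y),\qquad\Lambda(y)=\Gamma(1-\alpha)e^{-y}.$$
Also, $1-U_k$ is the $k$th moment of $P(|X_1|^2+G_1/\beta\le t\mid X_1)$. Thus $1-U_k\ge(1-U_2)^{k/2}$ for $k\ge2$.

Let $k_j$ count the estimated directions near column $j$. Let $n_1$ count the indices with $k_j=1$, so that $n_1\le(1-\varepsilon)N$. By independence,
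$$P(\tilde Y\le t)=\prod_j(1-U_{k_j})\ge(1-U_1)^{n_1}(1-U_2)^{(N-n_1)/2}.$$
Put $c_\varepsilon=1-\varepsilon(1-2^{-1/2})<1$. Since $\alpha\le1/2$, (21) gives
$$\limsup P(Y>t_N+y\ell)\le1-e^{-c_\varepsilon\Lambda(y)},$$
whereas $P(Y^\circ>t_N+y\ell)\to1-e^{-\Lambda(y)}$.

Above $t_N+K\ell$, use $P(Y>t)\le CNT(t)$ and (14). The upper limit of the left side of (18) is then at most
$$\int_{-K}^K\big(e^{-\Lambda(y)}-e^{-c_\varepsilon\Lambda(y)}\big)dy+Ce^{-K}.$$
As $K\to\infty$, this tends to $\ln c_\varepsilon<0$, contradicting (18).

### C. The case $p=1$

Write $t=y^2$, so that $T(t)=(1+\omega y)e^{-\omega y}$. Let $Y'$ be the maximum of $|z_j^\circ|^2$ over the columns that are not missed, with $Y'=0$ if there are none. Since $Y'\le Y^\circ$,
$$P(Y>t)-P(Y^\circ>t)\le P(Y>t\ge Y')-P(Y^\circ>t\ge Y').\tag{22}$$

*The first term.* Put $\Delta_n=(G_n)_+/(\beta y)$. Assumption b) gives $\beta y\to\infty$ uniformly in our range. The event $|z_n|^2+G_n/\beta>t$ implies $|z_n|+\Delta_n>y$. For a far direction, this has probability $o(T(t))$ by Lemma 1 and an exponential Markov bound.

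For a near direction, let $j=j(n)$ and choose the phase of $\mathbf w_n$ so that $\mathbf w_n^H\bar{\mathbf a}_j\in(0,1]$. Then $\|\mathbf w_n-\bar{\mathbf a}_j\|_2\le\delta$. Write $z_n=(\mathbf w_n^H\bar{\mathbf a}_j)X_j+R$ and $D=|R-R_j|+\Delta_n$. By convexity of the modulus,
$$|z_n|+\Delta_n\le\max\{|z_j^\circ|,|R_j|\}+D.$$
By Lemma 1, $Ee^{\omega'|R_j|}\le C$ for some $\omega'>\omega$, and $Ee^{cD/\delta}\le C$ for large $N$. These constants do not depend on $\delta$. For small $\delta$, Hölder's and Markov's inequalities give $P(|R_j|+D>y)=o(T(t))$.

The variable $X_j$ is independent of $(R_j,D)$ and has density $\omega^2e^{-\omega|x|}/(2\pi)$. Integrating over an annulus of area at most $2\pi yD$ gives
$$P(y-D<|z_j^\circ|\le y)\le\omega T(t)\,E\{De^{\omega(D+|R_j|)}\}\le C\delta\,T(t).$$
Summing over $n$, we obtain
$$P(Y>t\ge Y')\le(C\delta+o(1))NT(t).\tag{23}$$

*The second term.* Let $t\in[t_N+K_0\ell,\,t_N+(K_0+1)\ell]$ for a constant $K_0>0$, so that $\omega y\sim L$. Fix a missed column $j$. The event $y<|X_j|\le y+1$ has probability at least $cT(t)$, and we condition on a value of $X_j$ in this range. By symmetry of $R_j$, we have $|z_j^\circ|>y$ with conditional probability at least $1/2$.

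Put $\mu_{ij}=|\bar{\mathbf a}_i^H\bar{\mathbf a}_j|$. For $i\ne j$, (17) and Lemma 1 give
$$P(|z_i^\circ|>y\mid X_j)\le CT(t)\,e^{\omega\mu_{ij}(y+1)}.$$
Since $\sum_i\mu_{ij}^2=\rho$, at most $\rho L^2$ of the $\mu_{ij}$ exceed $1/L$. The sum of these bounds over $i\ne j$ is therefore at most
$$CT(t)\big(e^2N+\rho L^2N^{\mu+o(1)}\big)\le C'e^{-K_0}.$$
Fix $K_0$ so that this is at most $1/4$. Then, with probability at least $cT(t)/4$, the index $j$ is the only one with $|z_j^\circ|>y$. These events are disjoint for different missed columns. Throughout the chosen interval, we thus have
$$P(Y^\circ>t\ge Y')\ge c'\varepsilon,\tag{24}$$
where $c'>0$ does not depend on $K$ or $\delta$.

By (14) and (22)–(24), the left side of (18) is at most $C\delta e^K-c'\varepsilon+o(1)$. Choosing first $K$ large and then $\delta$ small contradicts (18). ∎
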